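\documentclass[reqno,12pt,letterpaper]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{main-question}{Main Question}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SR}[1]{\ensuremath{\mathrm{SR}_{#1}}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\begin{document}

\title[Stable retrieval from order statistics in $C(K)$-spaces]
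{Isometric embeddings into $C(K)$-spaces and stable retrieval from order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real stable phase retrieval (SPR) is the case $r=2$ of the problem of stably recovering $r$ unlabeled functions from their pointwise order statistics. Garc\'ia-S\'anchez and de Hevia showed that, for $3\leq\alpha<\omega$, every $C(K)$ with $K^{(\alpha)}\neq\varnothing$ has an isometric copy of $C[1,\omega^\alpha]$ in which two functions can be so recovered. For real scalars and finite $\alpha$, we prove that their conclusion holds for $r\geq2$ functions if and only if $r<2^{\alpha-1}$. Moreover, $C(K)$ has some infinite-dimensional subspace which stably retrieves $r$ functions if and only if $K^{(\lfloor\log_2r\rfloor+1)}\neq\varnothing$. We also treat the finite-dimensional analogue. In particular, when $N$ exceeds a fixed multiple of $n$, the best SPR constant of an $n$-dimensional subspace of $\ell_\infty^N$ has order $\max\{1,n/\sqrt N\}$, while that of an isometric copy of $\ell_\infty^n$ has order $\max\{1,n^2/N\}$.
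\end{abstract}

\maketitle

\section{Introduction}

Suppose that several real signals are observed together, and that each sensor reports the values it receives without saying which signal produced which value. What is recorded is then the pointwise largest value, the pointwise second largest value, and so on: the \emph{order statistics} of the signals. One would like to recover the signals from these data, up to a global relabeling, in a way that tolerates noise. In finite dimensions this problem appears in discrete tomography, where a finite set has to be found from its projections \cite{Renyi,MPS,LS}, and in machine learning, where sorting is used to build permutation-invariant representations of data \cite{BHS,DWTLB}. For two signals it is equivalent to real \emph{phase retrieval}, as Balan and Tsoukanis observed \cite{BT}.

Like the absolute value, order statistics are lattice operations. The problem therefore fits into the Banach lattice framework of Freeman, Oikhberg, Pineau and Taylor \cite{FOPT}. In spaces of continuous functions, the case of two signals is governed by the Cantor--Bendixson derivatives of the underlying compact space \cite{FOPT,GH,GHT}. The purpose of this paper is to find the exact number of signals for which the isometric embedding theorems of \cite{GH} remain true.

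\subsection{Motivation and preliminary results}
All spaces in this paper are \emph{real}, and $K$ is always a compact Hausdorff space. We write $K'$ for its set of non-isolated points and $K^{(\alpha)}$ for the $\alpha$-th iterate of this operation. Ordinal intervals carry the order topology, and $B_E$, $S_E$ are the unit ball and the unit sphere of a normed space $E$. A linear map $T$ is a \emph{$D$-embedding} if $\|x\|\leq\|Tx\|\leq D\|x\|$ for every $x$.

A subspace $E\subseteq C(K)$ does \emph{$C$-stable phase retrieval} ($C$-SPR) if
\[
\min\{\|f-g\|,\|f+g\|\}\leq C\,\bigl\||f|-|g|\bigr\|\qquad(f,g\in E).
\]
By \cite[Theorem 6.1]{FOPT}, an infinite-dimensional SPR subspace exists exactly when $K''\neq\varnothing$. Garc\'ia-S\'anchez and de Hevia asked what can be gained from higher derivatives, and obtained the following answer.

\begin{theorem}[{\cite[Theorems 4.5 and 4.6, Proposition 4.7]{GH}}]\label{thm:GH}
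If $3\leq\alpha<\omega$ and $K^{(\alpha)}\neq\varnothing$, then some SPR subspace of $C(K)$ is isometric to $C[1,\omega^\alpha]$. For $\alpha=2$ such a subspace exists when $|K''|\geq2$, but not when $|K''|=1$.
\end{theorem}

In subsequent work with Taylor \cite{GHT}, they extended the theorem of \cite{FOPT} to complex scalars and, under a stronger hypothesis on $K$, constructed isometric SPR copies of $C[1,\omega^\alpha]$ for every countable $\alpha$.

Two features of \cite{GH} suggest that Theorem \ref{thm:GH} is not the whole story. First, the part of the embedding responsible for stability occupies only a copy of $[1,\omega^2]$, however large $\alpha$ is. Second, \cite[Proposition 4.9]{GH} points out that the obstruction at $\alpha=2$ has an analogue at every finite level: if $|K^{(\alpha)}|=1$, each isometric copy of $C[1,\omega^\alpha]$ in $C(K)$ contains $\alpha$ unit vectors whose moduli have an arbitrarily small infimum. For $\alpha\geq3$ this does not interfere with phase retrieval. We will see that it is the exact obstruction to retrieving more signals.

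For $\vf=(f_1,\dots,f_r)\in C(K)^r$, the \emph{$j$-th order statistic} is
\[
f_{(j)}=\bigvee_{|I|=j}\ \bigwedge_{i\in I}f_i\qquad(1\leq j\leq r),
\]
so that $f_{(j)}(t)$ is the $j$-th largest of $f_1(t),\dots,f_r(t)$. For $r$-tuples $\vx,\vy$ in a normed space, and $r$-tuples $\vf,\vg$ in $C(K)$, put
\[
d(\vx,\vy)=\min_{\pi}\max_{i}\|x_i-y_{\pi(i)}\|,\qquad
\Delta(\vf,\vg)=\max_j\|f_{(j)}-g_{(j)}\|,
\]
where $\pi$ runs over the permutations of $\{1,\dots,r\}$. Maps are applied to tuples entry by entry. On $\R^r$ the order statistics are symmetric and $1$-Lipschitz for the maximum norm, and hence
\begin{equation}\label{eq:pointwise}
\Delta(\vf,\vg)=\max_{t\in K}d\bigl(\vf(t),\vg(t)\bigr)\leq d(\vf,\vg).
\end{equation}
Thus $\Delta$ allows a different permutation at every point, while $d$ requires a single one.

\begin{defi}\label{def:SR}
Let $r\geq2$. A subspace $E\subseteq C(K)$ does \emph{$C$-stable retrieval of $r$ signals} ($C$-\SR{r}) if
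\[
d(\vf,\vg)\leq C\,\Delta(\vf,\vg)\qquad(\vf,\vg\in E^r).
\]
It does \SR{r} if this holds for some $C$. An embedding does ($C$-)\SR{r} if its range does.
\end{defi}

The pairs $(f,-f)$ and $(g,-g)$ show that $C$-\SR{2} implies $C$-SPR. Conversely, the identities $f_1+f_2=f_{(1)}+f_{(2)}$ and $|f_1-f_2|=f_{(1)}-f_{(2)}$ show that $C$-SPR implies $(C+1)$-\SR{2}. This is the observation of \cite{BT}. Theorem \ref{thm:GH} is therefore the case $r=2$ of the following problem.

\begin{main-question}
Let $1\leq\alpha<\omega$ and $K^{(\alpha)}\neq\varnothing$. For which $r\geq2$ is there an isometric embedding of $C[1,\omega^\alpha]$ into $C(K)$ doing \SR{r}?
\end{main-question}

From now on $r\geq2$ is an integer and
\[
k=k(r)=\lfloor\log_2r\rfloor+1,\qquad\text{that is,}\qquad 2^{k-1}\leq r<2^k.
\]
We will use Ball's plank theorem in the following form.

\begin{theorem}[\cite{BallPlank}]\label{thm:plank}
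Let $Z$ be a finite-dimensional normed space, let $\varphi_1,\dots,\varphi_q\in Z^*\setminus\{0\}$ and $c_1,\dots,c_q\in\R$, and let $w_1,\dots,w_q>0$ have sum at most $1$. Then there is $a\in B_Z$ with $|\varphi_i(a)-c_i|\geq w_i\|\varphi_i\|$ for every $i$.
\end{theorem}

\subsection{Summary of the results}
Section \ref{sec:observations} collects the obstructions and Section \ref{sec:reduction} contains the construction. They are combined in Section \ref{sec:main}, with the following outcome.
\begin{itemize}
\item $C(K)$ has an infinite-dimensional \SR{r} subspace if and only if $K^{(k)}\neq\varnothing$. In that case it has an isometric copy of $c_0$ doing $2kr^2$-\SR{r} (Theorem \ref{thm:c0}).
\item For $1\leq\alpha<\omega$ and $m\in\N$, we describe all $K$ such that $C[1,\omega^\alpha\cdot m]$ embeds isometrically into $C(K)$ doing \SR{r} (Theorem \ref{thm:main}). In particular, the answer to the Main Question is $r<2^{\alpha-1}$ if $|K^{(\alpha)}|=1$, and $r<2^\alpha$ if $2\leq|K^{(\alpha)}|<\infty$.
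\item When $|K^{(\alpha)}|=1$, the missing range $2^{\alpha-1}\leq r<2^\alpha$ is recovered by $(1+\eps)$-embeddings. For fixed $r$, their best stability constant has order exactly $1/\eps$ (Theorem \ref{thm:almost}).
\item For $N$ at least a suitable multiple of $n$, depending on $r$, the best \SR{r} constant of a $D$-embedding of $\ell_\infty^n$ into $\ell_\infty^N$ is
\[
\max\bigl\{1,\sqrt b,\,b/D\bigr\},\qquad\text{where } b=(n^k/N)^{1/(k-1)},
\]
up to factors depending only on $r$ (Theorem \ref{thm:finite}). Thus, insisting on an isometry squares the optimal constant.
\end{itemize}
To our knowledge, the last two results are new even for phase retrieval.

The real SPR constructions of \cite{FOPT,GH,GHT} make every two coordinates overlap and then appeal to the characterization of SPR by the absence of almost disjoint pairs \cite[Theorem 3.4]{FOPT}. We likewise make every $k$ coordinates overlap. However, for $r\geq3$ the corresponding characterization is false: even uniform overlap of any $r-1$ unit vectors does not imply \SR{r} (Remark \ref{rem:polygon}). In its place we encode the signals as binary words by cutting their coordinates at well-chosen levels. The plank theorem lets us read any $k$ letters with a single measurement, and a halving argument shows that $k$ letters at a time are enough.

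\section{Some obstructions to the Main Question}\label{sec:observations}

We begin with the link between \SR{r} and the infima considered in \cite[Proposition 4.9]{GH}. It comes from the even and odd vertices of a cube, a standard configuration in discrete tomography (see \cite{MPS,DWTLB}).

\begin{lemma}\label{lem:cube}
If $E\subseteq C(K)$ does $C$-\SR{r}, then
\[
\bigl\||f_1|\wedge\dots\wedge|f_k|\bigr\|\geq\frac1{kC}\qquad\text{for all }f_1,\dots,f_k\in S_E.
\]
\end{lemma}

\begin{proof}
Let $\eta$ denote the left-hand side. Theorem \ref{thm:plank}, applied to the dual of the span of $f_1,\dots,f_k$, gives a functional $a$ of norm at most one with $|a(f_i)|\geq1/k$ for every $i$. After changing the signs of some $f_i$, we may assume that $a(f_i)\geq1/k$. For $I\subseteq\{1,\dots,k\}$ let $h_I=\sum_{i\in I}f_i$. Then $h_\varnothing=0$, and $\|h_I\|\geq1/k$ for all other $I$.

Let $\vu$ list the $2^{k-1}$ functions $h_I$ with $|I|$ even, and let $\vv$ list those with $|I|$ odd. Complete both lists to length $r$ with copies of $f_1$. One entry of $\vu$ is zero and all entries of $\vv$ have norm at least $1/k$, so $d(\vu,\vv)\geq1/k$. Given $t\in K$, choose $i$ with $|f_i(t)|\leq\eta$. Matching $h_I$ with $h_{I\triangle\{i\}}$, and the added copies of $f_1$ with each other, gives $d(\vu(t),\vv(t))\leq\eta$. By \eqref{eq:pointwise}, $1/k\leq C\eta$.
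\end{proof}

\begin{rem}\label{rem:polygon}
For $r=2$ the conclusion of Lemma \ref{lem:cube} characterizes SPR. For $r\geq3$ it does not characterize \SR{r}, by the classical example of the regular polygon (cf.\ \cite{Renyi,MPS}). Take a regular $2r$-gon centered at $0\in\R^2$, and let $\theta_1,\dots,\theta_r$ be unit vectors along its $r$ axes of symmetry through midpoints of sides. Let $E\subseteq\ell_\infty^r$ be the image of $z\mapsto(\langle z,\theta_j\rangle)_j$. A non-zero element of $E$ has at most one zero coordinate. By compactness, $\||f_1|\wedge\dots\wedge|f_{r-1}|\|$ is bounded away from zero on $(S_E)^{r-1}$, and $r-1\geq k$. On the other hand, the reflection in the $j$-th axis preserves $\langle\cdot,\theta_j\rangle$ and exchanges the even and the odd vertices. These two sets of vertices therefore give different $r$-element subsets of $E$ with the same order statistics.
\end{rem}

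Next we show that tuples with a small infimum are unavoidable on sets of small height.

\begin{lemma}\label{lem:height}
Let $E\subseteq C(K)$ be an infinite-dimensional subspace, let $1\leq j<\omega$, and let $F\subseteq K$ be closed with $F^{(j)}=\varnothing$. For every $\eta>0$ there are $f_1,\dots,f_j\in S_E$ such that $\min_i|f_i(t)|<\eta$ for all $t\in F$.
\end{lemma}

\begin{proof}
The set $F^{(j-1)}$ is compact and discrete, hence finite, so some $f_j\in S_E$ vanishes on it. The closed set $G=\{t\in F:|f_j(t)|\geq\eta\}$ satisfies $G^{(j-1)}\subseteq G\cap F^{(j-1)}=\varnothing$. If $j=1$, then $G$ is empty and we are done. Otherwise, induction applied to $G$ provides $f_1,\dots,f_{j-1}$.
\end{proof}

Taking $F=K$ and $j=k$, the two lemmas give our first necessary condition.

\begin{corr}\label{cor:necessary}
If $C(K)$ has an infinite-dimensional \SR{r} subspace, then $K^{(k)}\neq\varnothing$.
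\end{corr}

For isometric embeddings one more level may be lost. Part (i) below is a known consequence of the theorem of Holszty\'nski \cite{Hol} and its extension by Jarosz \cite{Jar}; we give a direct argument because it is needed for part (ii). The case $m=1$, $\eps=0$ of part (ii) is stated in \cite[Proposition 4.9]{GH}, and the test function $h$ is taken from the proof of \cite[Proposition 4.7]{GH}.

\begin{prop}\label{prop:rigidity}
Let $1\leq\alpha<\omega$, $m\in\N$ and $0\leq\eps<1$, and let $T:C[1,\omega^\alpha\cdot m]\to C(K)$ be a $(1+\eps)$-embedding.
\begin{enumerate}[(i)]
\item $|K^{(\alpha)}|\geq m$.
\item If $\alpha\geq2$ and $|K^{(\alpha)}|=m$, then for every $\eta>2\eps$ the range of $T$ contains unit vectors $g_1,\dots,g_\alpha$ with $\||g_1|\wedge\dots\wedge|g_\alpha|\|\leq\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $L=[1,\omega^\alpha\cdot m]$. Say that $t\in K$ \emph{represents} $s\in L$ if there is $\theta\in\{-1,1\}$ such that
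\[
|Tf(t)-\theta f(s)|\leq\eps\qquad\text{for all }f\in B_{C(L)},
\]
that is, $\|T^*\delta_t-\theta\delta_s\|\leq\eps$. These pairs $(t,s)$ form a closed subset of $K\times L$. No $t$ represents two different points $s,s'$, because $\|\delta_s\pm\delta_{s'}\|=2>2\eps$.

We claim that, for $0\leq j\leq\alpha$, every $s\in L^{(j)}$ is represented by a point of $K^{(j)}$. If $s$ is isolated in $L$, choose $t$ with $|T\uno_{\{s\}}(t)|\geq1$. The measure $\mu=T^*\delta_t$ has an atom of modulus at least $1$ at $s$. If $\theta$ is the sign of this atom, then $\|\mu-\theta\delta_s\|=\|\mu\|-1\leq\eps$, so $t$ represents $s$. The represented points form a closed set, by compactness, and the isolated points are dense in $L$. This proves the claim for $j=0$.

Assume the claim for $j$, and let $s\in L^{(j+1)}$. Take distinct $s_n\in L^{(j)}$ converging to $s$, and $t_n\in K^{(j)}$ representing them. The $t_n$ are distinct, so any cluster point of $(t_n)$ belongs to $K^{(j+1)}$, and it represents $s$. This proves the claim. Since $|L^{(\alpha)}|=m$, part (i) follows.

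Under the assumptions of (ii), the claim shows that \emph{every} point of $K^{(\alpha)}$ represents a point of $L^{(\alpha)}$. The clopen set $U=[1,\omega]$ misses $L^{(\alpha)}$, so $h=\uno_{L\setminus U}$ satisfies $|Th|\geq1-\eps$ on $K^{(\alpha)}$. As $\eta>2\eps$, the closed set
\[
F=\{t\in K:|Th(t)|\leq1+\eps-\eta\}
\]
misses $K^{(\alpha)}$, and hence $F^{(\alpha)}=\varnothing$. Let $E$ be the image under $T$ of the space of functions vanishing outside $U$. Each $g\in S_E$ equals $Tf$ for such a function $f$ with $\|f\|\leq1$. Then $\|h\pm f\|=1$, so $|Th|+|g|\leq1+\eps$ on $K$, and therefore $|g|<\eta$ outside $F$. It remains to apply Lemma \ref{lem:height} to $E$ and $F$ with $j=\alpha$.
\end{proof}

Our last observation is that the constant must grow with the number of signals, whatever $K$ is. A Euclidean counterpart appears in \cite{DWTLB}.

\begin{prop}\label{prop:linear}
If $E\subseteq C(K)$ does $C$-\SR{r} and $\dim E\geq2$, then $C\geq r/4$.
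\end{prop}

\begin{proof}
Auerbach's lemma gives $u,v\in S_E$ with $\|\lambda u+\mu v\|\geq\max\{|\lambda|,|\mu|\}$ for all scalars $\lambda,\mu$. The polygonal path through $u$, $u+v$, $-u+v$, $-u$ has length $4$ and consists of vectors of norm at least $1$. Choose $h_0=u,h_1,\dots,h_r=-u$ on it with $\|h_i-h_{i-1}\|\leq4/r$, and let
\[
\vf=(0,h_1,\dots,h_{r-1}),\qquad\vg=(h_0,h_1,\dots,h_{r-1}).
\]
Then $d(\vf,\vg)\geq1$. Fix $t\in K$. Since $h_r(t)=-h_0(t)$, there is $0\leq j<r$ with $h_j(t)h_{j+1}(t)\leq0$, so $|h_j(t)|\leq4/r$. Match $0$ with $h_j$, match $h_i$ with $h_{i-1}$ for $1\leq i\leq j$, and match $h_i$ with itself for $i>j$. This shows that $\Delta(\vf,\vg)\leq4/r$.
\end{proof}

\section{A reduction of the question}\label{sec:reduction}

\subsection{Passing to ordinal intervals}
By the Mazurkiewicz--Sierpi\'nski theorem \cite{MS}, a countable compact Hausdorff space whose $\beta$-th derivative has exactly $m$ points, $1\leq m<\infty$, is homeomorphic to $[1,\omega^\beta\cdot m]$. A result of \cite{GH}, which builds on work of Rondo\v{s} and Sobota, allows us to carry out all constructions on these spaces.

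\begin{lemma}\label{lem:transfer}
Let $\beta$ be a countable ordinal and $m\in\N$. If $|K^{(\beta)}|\geq m$, there is an isometric embedding $J:C[1,\omega^\beta\cdot m]\to C(K)$ which maps $C$-\SR{r} subspaces to $C$-\SR{r} subspaces, for all $C$ and $r$.
\end{lemma}

\begin{proof}
By \cite[Proposition 3.5]{GH}, there is an isometric embedding $J$ such that each $s\in[1,\omega^\beta\cdot m]$ admits a point $t_s\in K$ with $Jf(t_s)=f(s)$ for all $f$. Then $d(J\vf,J\vg)=d(\vf,\vg)$, and $\Delta(J\vf,J\vg)\geq\Delta(\vf,\vg)$ by \eqref{eq:pointwise}.
\end{proof}

We also recall from \cite[Lemma 4.1]{GH} that $C[1,\omega^\alpha]$ is $2(\alpha+1)$-isomorphic to $c_0$ for $1\leq\alpha<\omega$. Taking the $\ell_\infty$-sum of $m$ copies gives an operator $R:C[1,\omega^\alpha\cdot m]\to c_0$ with
\begin{equation}\label{eq:R}
\|Rf\|\leq\|f\|\leq2(\alpha+1)\|Rf\|\qquad\text{for all }f.
\end{equation}

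\subsection{Passing to $k$ coordinates}
The next lemma says that the cube in Lemma \ref{lem:cube} is the smallest configuration of its kind. It is a form of a well-known bound on the size of null designs (cf.\ \cite{FP}); we include the short proof. Two $r$-tuples are \emph{equivalent} if they differ by a permutation.

\begin{lemma}\label{lem:words}
Let $\vu,\vv$ be $r$-tuples in a product of sets $\prod_{\gamma\in\Gamma}A_\gamma$. If their restrictions to every set of at most $k$ coordinates are equivalent, then $\vu$ and $\vv$ are equivalent.
\end{lemma}

\begin{proof}
Suppose not. Deleting a common entry from both tuples preserves the equivalence of the restrictions. We may therefore assume that the tuples have length between $1$ and $r$, and that $u_i\neq v_j$ for all $i,j$.

Start with the set $W$ of distinct entries of $\vu$. As long as $|W|\geq2$, choose a coordinate which is not constant on $W$, and keep only those elements of $W$ which take there a least frequent value among the values that occur. Each step leaves a non-empty set of at most half the size. Since $r<2^k$, after at most $k-1$ steps a single element $u$ remains. Thus there is $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|\leq k-1$ such that every $u_i$ which agrees with $u$ on $\Gamma_0$ is equal to $u$.

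By hypothesis, some $v_j$ agrees with $u$ on $\Gamma_0$. Choose $\gamma$ with $v_j(\gamma)\neq u(\gamma)$. Then no $u_i$ agrees with $v_j$ on $\Gamma_0\cup\{\gamma\}$, a contradiction.
\end{proof}

\subsection{A copy of $c_0$ in $C[1,\omega^k]$}
We can now give the main construction. The additive constants in the statement will be needed for Theorem \ref{thm:almost}.

\begin{prop}\label{prop:S}
There is an isometric embedding $S:c_0\to C[1,\omega^k]$ such that $Sx(\omega^k)=0$ for all $x$, and
\begin{equation}\label{eq:S}
d(\vx,\vy)\leq2kr^2\,\Delta\bigl((p_i\uno+Sx_i)_{i=1}^r,\ (q_i\uno+Sy_i)_{i=1}^r\bigr)
\end{equation}
for all $\vx,\vy\in(c_0)^r$ and all real numbers $p_i,q_i$. In particular, $S$ does $2kr^2$-\SR{r}.
\end{prop}

\begin{proof}
Let $\delta=1/(2r^2)$, and fix a finite $\delta$-net $A\subseteq B_{\ell_1^k}$ containing $(1,0,\dots,0)$. Let $\overline\N=\N\cup\{\infty\}$ be the one-point compactification of $\N$, and let $\Omega=A\times\overline\N^{\,k}$. With the convention $x(\infty)=0$, define
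\[
Sx(a,n_1,\dots,n_k)=\sum_{l=1}^ka_l\,x(n_l)\qquad(x\in c_0).
\]
This is an isometric embedding into $C(\Omega)$. The set $\Omega^{(j)}$ consists of the points with $n_l=\infty$ for at least $j$ indices $l$. In particular, $\Omega^{(k)}$ is finite and non-empty, and every $Sx$ vanishes on it. Collapsing $\Omega^{(k)}$ to one point produces a countable compact space whose $k$-th derivative is that point, that is, a copy of $[1,\omega^k]$. We regard $Sx$ as a function on this quotient.

Let $\eta>0$ be at least the value of $\Delta$ in \eqref{eq:S}. By \eqref{eq:pointwise}, for all $a\in A$ and $n_1,\dots,n_k\in\N$ there is a permutation $\sigma$ such that
\begin{equation}\label{eq:local}
\Bigl|p_i-q_{\sigma(i)}+\sum_{l=1}^ka_l\bigl(x_i(n_l)-y_{\sigma(i)}(n_l)\bigr)\Bigr|\leq\eta\qquad(1\leq i\leq r).
\end{equation}
It suffices to deduce that $d(\vx,\vy)\leq2kr^2\eta$.

\emph{Step 1: choosing the cuts.} A \emph{cut} is a pair $(n,\tau)\in\N\times\R$. It \emph{separates} $(i,j)$ if exactly one of the numbers $x_i(n)$, $y_j(n)$ is larger than $\tau$. Put
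\[
w_n(\tau)=\sum_{(i,j)\text{ separated by }(n,\tau)}\frac1{|x_i(n)-y_j(n)|}.
\]
For fixed $n$, the levels $\tau$ which separate $(i,j)$ form an interval of length $|x_i(n)-y_j(n)|$. Hence $\int_\R w_n(\tau)\,d\tau\leq r^2$. Call the cut \emph{good} if $w_n(\tau)<1/(2k\eta)$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\operatorname{Leb}\{\tau\in\R:(n,\tau)\text{ is not good}\}\leq2kr^2\eta\qquad(n\in\N).
\end{equation}

\emph{Step 2: any $k$ good cuts are respected by some permutation.} Let $(n_l,\tau_l)$, $1\leq l\leq k$, be good cuts, not necessarily distinct, and let $P$ be the set of pairs separated by at least one of them. We claim that some permutation $\sigma$ satisfies $(i,\sigma(i))\notin P$ for all $i$. We may assume that $P\neq\varnothing$. For $(i,j)\in P$ consider the non-zero vector
\[
z_{ij}=\bigl(x_i(n_l)-y_j(n_l)\bigr)_{l=1}^k\in\ell_\infty^k=(\ell_1^k)^*.
\]
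Since
\[
\sum_{(i,j)\in P}\frac1{\|z_{ij}\|_\infty}\leq\sum_{l=1}^kw_{n_l}(\tau_l)<\frac1{2\eta}
\qquad\text{and}\qquad|P|\,\delta\leq\frac12,
\]
there is $\eta'>\eta$ for which the numbers $\eta'/\|z_{ij}\|_\infty+\delta$, $(i,j)\in P$, have sum at most $1$. Theorem \ref{thm:plank} gives $a'\in B_{\ell_1^k}$ such that
\[
|p_i-q_j+\langle a',z_{ij}\rangle|\geq\eta'+\delta\|z_{ij}\|_\infty\qquad\text{for all }(i,j)\in P.
\]
Choose $a\in A$ with $\|a-a'\|_1\leq\delta$. Then $|p_i-q_j+\langle a,z_{ij}\rangle|>\eta$ for all $(i,j)\in P$. The permutation given by \eqref{eq:local} for $a,n_1,\dots,n_k$ thus uses no pair from $P$.

\emph{Step 3: all good cuts are respected by one permutation.} Let $\Gamma$ be the set of good cuts. Assign to $x\in c_0$ the word in $\{0,1\}^\Gamma$ whose letter at $(n,\tau)$ is $1$ exactly when $x(n)>\tau$. By Step 2, the words of $x_1,\dots,x_r$ and those of $y_1,\dots,y_r$ satisfy the hypothesis of Lemma \ref{lem:words}. So there is a permutation $\pi$ such that no good cut separates any pair $(i,\pi(i))$. In other words, if $\tau$ lies strictly between $x_i(n)$ and $y_{\pi(i)}(n)$, then $(n,\tau)$ is not good. By \eqref{eq:bad}, $|x_i(n)-y_{\pi(i)}(n)|\leq2kr^2\eta$ for all $i$ and $n$.
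\end{proof}

\section{Main results}\label{sec:main}

We first characterize the existence of infinite-dimensional \SR{r} subspaces. For $r=2$ this recovers \cite[Theorem 6.1]{FOPT}.

\begin{theorem}\label{thm:c0}
Let $r\geq2$ and $k=\lfloor\log_2r\rfloor+1$. For a compact Hausdorff space $K$, the following are equivalent:
\begin{enumerate}[(i)]
\item $K^{(k)}\neq\varnothing$.
\item There is an isometric embedding of $c_0$ into $C(K)$ doing $2kr^2$-\SR{r}.
\item $C(K)$ has an infinite-dimensional subspace doing \SR{r}.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:S} and Lemma \ref{lem:transfer} give (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is Corollary \ref{cor:necessary}.
\end{proof}

\begin{corr}
$C(K)$ has an infinite-dimensional subspace doing \SR{r} for all $r\geq2$ simultaneously if and only if $K^{(\omega)}\neq\varnothing$. The subspace can then be chosen isometric to $c_0$.
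\end{corr}

\begin{proof}
Necessity follows from Theorem \ref{thm:c0} and compactness. For sufficiency, let $S_r$ be the operator of Proposition \ref{prop:S} for $r$ signals. The one-point compactification of $\bigsqcup_{r\geq2}[1,\omega^{k(r)}]$ is homeomorphic to $[1,\omega^\omega]$. Send $x\in c_0$ to the function equal to $S_rx/(r-1)$ on the $r$-th piece and to $0$ at infinity. This isometric embedding does \SR{r} for every $r$, and Lemma \ref{lem:transfer} applies.
\end{proof}

We now answer the Main Question. To make the embedding isometric we append the identity operator, as in \cite[Proposition 4.2]{GH}.

\begin{theorem}\label{thm:main}
Let $1\leq\alpha<\omega$, $m\in\N$, $r\geq2$ and $k=\lfloor\log_2r\rfloor+1$. There is an isometric embedding of $C[1,\omega^\alpha\cdot m]$ into $C(K)$ doing \SR{r} if and only if one of the following holds:
\begin{enumerate}[(a)]
\item $r<2^{\alpha-1}$ and $|K^{(\alpha)}|\geq m$;
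\item $2^{\alpha-1}\leq r<2^\alpha$ and $|K^{(\alpha)}|\geq m+1$;
\item $r\geq2^\alpha$ and $K^{(k)}\neq\varnothing$.
\end{enumerate}
In each case the embedding can be chosen to do $4(\alpha+1)kr^2$-\SR{r}.
\end{theorem}

\begin{proof}
The three ranges of $r$ correspond to $k<\alpha$, $k=\alpha$ and $k>\alpha$. Suppose that the embedding exists. Then $K^{(k)}\neq\varnothing$ by Corollary \ref{cor:necessary}, and $|K^{(\alpha)}|\geq m$ by Proposition \ref{prop:rigidity}(i). If $k=\alpha$, then $\alpha\geq2$, and the equality $|K^{(\alpha)}|=m$ is ruled out by Lemma \ref{lem:cube} and Proposition \ref{prop:rigidity}(ii) with $\eps=0$.

Conversely, let $L=[1,\omega^\alpha\cdot m]$. With $R$ as in \eqref{eq:R} and $S$ as in Proposition \ref{prop:S}, define
\[
T:C(L)\to C\bigl(L\sqcup[1,\omega^k]\bigr),\qquad Tf=(f,SRf).
\]
This is an isometric embedding, and
\[
d(T\vf,T\vg)=d(\vf,\vg)\leq2(\alpha+1)\,d(R\vf,R\vg)\leq4(\alpha+1)kr^2\,\Delta(T\vf,T\vg).
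\]
In cases (a), (b) and (c), the space $L\sqcup[1,\omega^k]$ is homeomorphic to $[1,\omega^\alpha\cdot m]$, $[1,\omega^\alpha\cdot(m+1)]$ and $[1,\omega^k]$, respectively. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

If $K^{(\alpha)}$ is finite, then (c) cannot occur. Taking $m=1$, we obtain the exact extent of Theorem \ref{thm:GH}.

\begin{corr}\label{cor:answer}
Let $1\leq\alpha<\omega$ and $r\geq2$. The space $C[1,\omega^\alpha]$ embeds isometrically, doing \SR{r},
\begin{enumerate}[(i)]
\item into itself, or equivalently into every $C(K)$ with $K^{(\alpha)}\neq\varnothing$, if and only if $r<2^{\alpha-1}$;
\item into every $C(K)$ with $|K^{(\alpha)}|\geq2$ if and only if $r<2^\alpha$.
\end{enumerate}
\end{corr}

\begin{rem}
The exceptional case $\alpha=2$ of Theorem \ref{thm:GH} is the first instance of the failure at $r=2^{\alpha-1}$. Moreover, the number $\alpha$ of functions in \cite[Proposition 4.9]{GH} cannot be lowered. Indeed, for $\alpha\geq3$ we may apply Corollary \ref{cor:answer}(i) and Lemma \ref{lem:cube} with $r=2^{\alpha-2}$, for which $k=\alpha-1$.
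\end{rem}

When $k=\alpha$ and $|K^{(\alpha)}|=m$, the space $C(K)$ contains both isometric copies and isomorphic \SR{r} copies of $C[1,\omega^\alpha\cdot m]$, but no copy with the two properties at once. The next result measures how close one can come.

\begin{theorem}\label{thm:almost}
Let $r\geq2$, $k=\lfloor\log_2r\rfloor+1$ and $0<\eps<1$, and suppose that $|K^{(k)}|=m\in\N$. Let $C_\eps$ be the infimum of all $C$ for which some $(1+\eps)$-embedding of $C[1,\omega^k\cdot m]$ into $C(K)$ does $C$-\SR{r}. Then
\[
\frac1{2k\eps}\leq C_\eps\leq\frac{8k(k+1)r^2}{\eps}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:cube} and Proposition \ref{prop:rigidity}(ii) show that every admissible $C$ satisfies $1/(kC)\leq2\eps$.

For the upper bound, let $L=[1,\omega^k\cdot m]$, and let $W$ be obtained from $L\sqcup[1,\omega^k]$ by identifying the point $\omega^k$ of the first piece with the point $\omega^k$ of the second. Then $|W^{(k)}|=m$, so $W$ is homeomorphic to $L$. Since $SRf$ vanishes at $\omega^k$, the formula
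\[
Tf=\bigl(f,\ f(\omega^k)\uno+\eps SRf\bigr)
\]
defines a $(1+\eps)$-embedding of $C(L)$ into $C(W)$. Apply \eqref{eq:S} with $x_i=\eps Rf_i$, $y_i=\eps Rg_i$, $p_i=f_i(\omega^k)$ and $q_i=g_i(\omega^k)$. Together with \eqref{eq:R}, it gives
\[
d(T\vf,T\vg)\leq2\,d(\vf,\vg)\leq4(k+1)\,d(R\vf,R\vg)\leq\frac{8k(k+1)r^2}{\eps}\,\Delta(T\vf,T\vg).
\]
We conclude with Lemma \ref{lem:transfer}.
\end{proof}

\subsection{The finite-dimensional question}
Both phenomena, the threshold $k$ and the extra cost of an isometry, have quantitative forms when $K$ is finite. For $n,N\in\N$ and $1\leq D<\infty$, let $C_r(n,N,D)$ be the infimum of all $C$ for which some $D$-embedding of $\ell_\infty^n$ into $\ell_\infty^N$ does $C$-\SR{r}. We also allow $D=\infty$, meaning that all $n$-dimensional subspaces of $\ell_\infty^N$ compete.

\begin{theorem}\label{thm:finite}
Let $r\geq2$ and $k=\lfloor\log_2r\rfloor+1$. There are constants $M_r$ and $A_r$, depending only on $r$, with the following property. If $N\geq M_rn$, $1\leq D\leq\infty$ and $b=(n^k/N)^{1/(k-1)}$, then
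\[
\frac1k\max\Bigl\{1,\sqrt b,\frac bD\Bigr\}\leq C_r(n,N,D)\leq A_r\max\Bigl\{1,\sqrt b,\frac bD\Bigr\}.
\]
The lower bound holds for every $N$.
\end{theorem}

Some condition of the form $N\geq M_rn$ is needed for the upper bound, since Lemma \ref{lem:cube} excludes $n$-dimensional \SR{r} subspaces when $N\leq k(n-1)$. For fixed $r$, the theorem shows that on the order of $n^k$ measurements are necessary and sufficient for a dimension-free constant in the supremum norm. By contrast, a number linear in $n$ suffices for Euclidean norms \cite{DWTLB}.

The upper bound uses a standard random construction in the spirit of Kashin's theorem \cite{Kashin}; see \cite{DWTLB} for related estimates on sorted random projections.

\begin{lemma}\label{lem:random}
There are $M\in\N$ and $c>0$, depending only on $r$, such that for every $q\in\N$ one can find $a_1,\dots,a_{Mq}\in[-1,1]^q$ with
\[
c\,d(\vx,\vy)\leq\max_{l}d\bigl(\langle a_l,\vx\rangle,\langle a_l,\vy\rangle\bigr)\qquad\text{for all }\vx,\vy\in(\ell_2^q)^r.
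\]
\end{lemma}

\begin{proof}
Choose the $a_l$ independently and uniformly in $[-1,1]^q$. We use two known facts. First, hyperplane sections of a cube of side one have volume at most $\sqrt2$ \cite{BallCube}, so $\mathbb P(|\langle a_l,z\rangle|\leq\tau)\leq\sqrt2\,\tau$ whenever $\|z\|_2=1$ and $\tau>0$. Second, there is an absolute constant $B\geq1$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:opnorm}
\sum_l\langle a_l,z\rangle^2\leq B^2Mq\,\|z\|_2^2\qquad\text{for all }z\in\R^q
\end{equation}
(see \cite[Theorem 4.4.5]{Ver}).

Let $\delta=r^{-2}$, define $c$ by $(3c)^{\delta/2}=1/4$, put $\rho=c\sqrt{\delta/2}/B$, and take $M$ with $(3/\rho)2^{-M}<1/2$. Fix a $\rho$-net of the Euclidean unit sphere with at most $(3/\rho)^q$ points. For a point $z'$ of the net, the probability that $|\langle a_l,z'\rangle|\leq2c$ for at least $\delta Mq/2$ indices is at most $2^{Mq}(3c)^{\delta Mq/2}=2^{-Mq}$. By the union bound, we can fix the $a_l$ so that this happens for no point of the net and \eqref{eq:opnorm} holds.

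Let $\|z\|_2=1$, and take $z'$ in the net with $\|z-z'\|_2\leq\rho$. By \eqref{eq:opnorm}, at most $B^2Mq\rho^2/c^2=\delta Mq/2$ indices satisfy $|\langle a_l,z-z'\rangle|>c$. Therefore $|\langle a_l,z\rangle|\leq c$ for fewer than $Mq/r^2$ indices. Given $\vx$ and $\vy$, it follows that a single index $l$ satisfies $|\langle a_l,x_i-y_j\rangle|\geq c\|x_i-y_j\|_2$ for all $i,j$. This index gives the desired inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
\emph{Lower bound.} Let $E\subseteq\ell_\infty^N$ be an $n$-dimensional subspace doing $C$-\SR{r}, which is the range of a $D$-embedding $T$ if $D<\infty$. By \eqref{eq:pointwise}, $C\geq1$. Put
\[
\eta=\frac1{kC},\qquad\kappa=\min\Bigl\{\frac1{\eta^2},\frac D\eta\Bigr\}.
\]
The role of Lemma \ref{lem:height} is played by the following claim: for each $F\subseteq\{1,\dots,N\}$ there is $f\in S_E$ with
\begin{equation}\label{eq:thin}
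|\{t\in F:|f(t)|\geq\eta\}|\leq\frac\kappa n\,|F|.
\end{equation}

This is clear if some $f\in S_E$ vanishes on $F$. Otherwise, the orthogonal projection $Q$ of $\ell_2(F)$ onto $E|_F$ has trace $n$, so $Q_{tt}\geq n/|F|$ for some $t\in F$. Let $g\in E$ satisfy $g|_F=Qe_t$. Then $\sum_{s\in F}g(s)^2=Q_{tt}=g(t)\leq\|g\|$, so $f=g/\|g\|$ satisfies $\sum_{s\in F}f(s)^2\leq1/Q_{tt}\leq|F|/n$. This gives the bound $|F|/(n\eta^2)$ in \eqref{eq:thin}. If $D<\infty$, each row of the matrix of $T$ has $\ell_1$-norm at most $D$, so $\sum_{s\in F}|Te_i(s)|\leq D|F|/n$ for some $i$. As $\|Te_i\|\geq1$, the function $f=Te_i/\|Te_i\|$ gives the bound $D|F|/(n\eta)$. The better of the two choices proves the claim.

Applying the claim $k-1$ times, we find $f_1,\dots,f_{k-1}\in S_E$ such that the set where all $|f_i|$ are at least $\eta$ has at most $(\kappa/n)^{k-1}N$ points. By Lemma \ref{lem:cube}, no $f_k\in S_E$ vanishes on this set, so it has at least $n$ points. Hence $\kappa\geq b$, which means that $kC\geq\max\{\sqrt b,b/D\}$.

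\emph{Upper bound.} Let $M$ and $c$ be as in Lemma \ref{lem:random}, and set
\[
M_r=1+Mk2^k,\qquad s=\bigl\lceil M_r^{1/(k-1)}\,b\bigr\rceil.
\]
Since $N\geq M_rn$, we have $1\leq s\leq n$. Split $\{1,\dots,n\}$ into $p=\lceil n/s\rceil\leq2n/s$ blocks of size at most $s$. For $x\in\R^n$, let $x[\gamma]\in\R^s$ be its restriction to the $\gamma$-th block, padded with zeros, and let $\|x\|_*=\max_\gamma\|x[\gamma]\|_2$. Write $x[\gamma_1,\dots,\gamma_k]\in\R^{ks}$ for the concatenation of $x[\gamma_1],\dots,x[\gamma_k]$. Take the vectors $a_l$ of Lemma \ref{lem:random} for $q=ks$, and define
\[
Tx=\Bigl(x,\ \bigl(\lambda\langle a_l,x[\gamma_1,\dots,\gamma_k]\rangle\bigr)_{l,\gamma_1,\dots,\gamma_k}\Bigr),
\qquad\lambda=\frac1k\min\Bigl\{\frac Ds,\frac1{\sqrt s}\Bigr\}.
\]
The number of coordinates is $n+Mksp^k\leq M_rn^k/s^{k-1}\leq N$. After adding zero coordinates, $T$ thus takes values in $\ell_\infty^N$. The $\ell_1$-norm of $x[\gamma_1,\dots,\gamma_k]$ is bounded both by $ks\|x\|_\infty$ and by $k\sqrt s\,\|x\|_*$. Consequently, $T$ is a $D$-embedding and $\|Tx\|\leq\|x\|_*$.

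Let $\vx,\vy$ be $r$-tuples in $\R^n$, and put $\zeta=\Delta(T\vx,T\vy)/(c\lambda)$. By Lemma \ref{lem:random}, for any $k$ blocks there is a permutation $\sigma$ such that $\|x_i[\gamma]-y_{\sigma(i)}[\gamma]\|_2\leq\zeta$ for all $i$ and each of these blocks $\gamma$. For each $\gamma$, consider the graph on the set of vectors $x_i[\gamma]$, $y_j[\gamma]$ in which two vertices are adjacent when their Euclidean distance is at most $\zeta$. It has at most $2r$ vertices, so its connected components have Euclidean diameter at most $2r\zeta$. Assign to each $x_i$ and each $y_j$ the word whose $\gamma$-th letter is the component containing its $\gamma$-th block. Lemma \ref{lem:words} applies to these words, and yields a permutation $\pi$ with $\|x_i-y_{\pi(i)}\|_*\leq2r\zeta$ for all $i$. Therefore
\[
d(T\vx,T\vy)\leq2r\zeta=\frac{2rk}c\max\Bigl\{\frac sD,\sqrt s\Bigr\}\,\Delta(T\vx,T\vy).
\]
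Since $s\leq2M_r\max\{1,b\}$, we may take $A_r=4rkM_r/c$.
\end{proof}

The optimal SPR and \SR{2} constants of a non-zero subspace differ by a factor of at most $2$. Taking $r=2$ and $D\in\{\infty,1\}$ gives the following.

\begin{corr}
Let $N\geq M_2n$. Up to absolute constant factors, the best SPR constant of an $n$-dimensional subspace of real $\ell_\infty^N$ is $\max\{1,n/\sqrt N\}$, and the best SPR constant of a subspace isometric to $\ell_\infty^n$ is $\max\{1,n^2/N\}$.
\end{corr}

\subsection{Open questions}
The thresholds above are exact, but we have not determined how the constants depend on $r$. By Propositions \ref{prop:linear} and \ref{prop:S}, the best \SR{r} constant of an isometric copy of $c_0$ in $C[1,\omega^{k(r)}]$ lies between $r/4$ and $2r^2(\log_2r+1)$.

\begin{question}
What is the order of growth of this constant? Does the order drop when $[1,\omega^{k(r)}]$ is replaced by a compact space of larger height?
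\end{question}

Remark \ref{rem:polygon} shows that, for $r\geq3$, the condition in Lemma \ref{lem:cube} does not decide whether a given subspace does \SR{r}, although it suffices for all the non-existence results of this paper.

\begin{question}
Is there, for $r\geq3$, a geometric description of the \SR{r} subspaces of $C(K)$ comparable to the description of SPR by almost disjoint pairs?
\end{question}

\end{document}
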